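\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Testing for unspecified periodicities:\\ asymptotic efficiency for unordered profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
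For independent observations $Y_1,\ldots,Y_n$ from a fixed finite alphabet we construct a test of a constant distribution against a periodic one with unknown integer period. It keeps its level for every $n$. Let the period be drawn from a prior on integers of size $o(n)$ whose largest atom tends to zero, and let the weights in the test be matched to this prior. Consider any competitor who is told the marginal distribution, common to all hypotheses, and for each period the profile up to the order of its phases. If both errors of the competitor vanish with $(1-\eps)n$ observations, then the average power of our test tends to one with $n$ observations. No condition on the shape of the profiles or the rarity of the symbols is needed. The proof rests on a large sieve inequality for nonlinear statistics of folded data, which shows that searching for the period costs a full Bonferroni correction. Sharp thresholds for rare events and for short pulses follow.
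\end{abstract}

\section{Introduction}

The search for a hidden period is one of the oldest tasks of time series analysis. For a sinusoid in Gaussian noise the standard tool is the test of \cite{fisher}, and for sums of few sinusoids there is an optimality theory; see \cite{juditsky} and \cite{cai}. If the periodic component has an unknown shape, one folds the series at each trial period, measures how much the phases differ, and corrects for the number of trials \citep{leahy,gregory}. This leaves two choices open: which statistic should be applied to the folded series, and how large a correction is really needed? Writing on the related problem for point processes, \cite{bickel} point to the lack of optimality results which could guide the choice of a test.

Our starting point is the work of \cite{sv}. They observe independent binary variables whose success probabilities have period $r$, and they test
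\begin{equation}\label{h0}
H_0: r=1 \qquad\text{against}\qquad H_1: r\ge2 .
\end{equation}
Their procedure folds the data once, modulo an auxiliary integer $d$, and applies Fisher's statistic to the result. It has the correct asymptotic level. They also show, however, that the statistic has the same limit as under $H_0$ whenever $r$ and $d$ are coprime, and they note that with more than two categories it only reacts to periodicity in the mean.

If $r$ is known, \eqref{h0} is a test of homogeneity of $r$ samples. Minimax results for particular classes of alternatives are available for such problems, for instance in \cite{acw} and \cite{kania}, and different classes call for different statistics. A stronger requirement, going back to \cite{acharya}, is that a single test should compete at \emph{every} alternative with the best test which knows that alternative up to relabelling. For testing uniformity at a fixed error probability, \cite{blanc} achieve this at the cost of a polylogarithmic factor in the sample size.

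In this paper we meet this stronger requirement for an unknown period, for any fixed finite alphabet, and with the factor $1+o(1)$. Let the period be drawn from a prior $\pi$ on integers of size $o(n)$ with $\max_r\pi_r\to0$. Attach an arbitrary profile to each period, all profiles having the same mean, and put its phases in random order. Let $\cE(m)$ be the smallest sum of the two error probabilities attainable with $m$ observations by someone who knows this entire model. Our test knows neither the profiles nor their mean. If its weights are matched to $\pi$, then for each $\eps\in(0,1)$
\[
\text{its average type II error}\ \le\ \frac{12}{\eps}\,\cE\big((1-\eps)n\big)+o(1).
\]
If the probabilities of the symbols stay bounded away from zero, $12/\eps$ can be replaced by $1$. One default choice of weights is matched to the uniform priors on $\{2,\ldots,R\}$ and on $(R,2R]$ for all $R\to\infty$ at once.

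The proof answers both questions above. A suitable statistic is an exponential moment of the overlap of the series with its own rearrangements. The correction cannot be substantially smaller than Bonferroni's, whatever the divisibility relations between the candidate periods. The second assertion is the main difficulty, since all folds use the same data and we assume nothing about their likelihood ratios. We obtain it from symmetry alone. Once a small fraction of the sample has been averaged out and the symmetric part has been removed, normalised invariant statistics of the folds modulo $r$ and $s$ behave as if their covariance were at most a constant times $\gcd(r,s)/\sqrt{rs}$. This is an analogue of the large sieve \citep{montgomery}, which gives near orthogonality for linear statistics and moduli up to $\sqrt n$. Our inequality covers nonlinear statistics and moduli up to a constant multiple of $n$. We are not aware of an earlier result of this kind.

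Several ingredients are borrowed. Averages of product kernels over permutations are analysed in database alignment \citep{elimelech} and for permutation mixtures \citep{hnw}. Our use of the inequality of \cite{finner} is a version of the tail bound of \cite{gavinsky}. Truncating likelihood ratios before taking second moments is a standard device \citep{ingster}, and the estimate for GCD sums is taken from \cite{bt}.

Section~\ref{sec:main} introduces the test and states the results, Section~\ref{sec:fin} discusses its behaviour in finite samples, and Section~\ref{sec:proof} contains the proofs.

\section{Main results}\label{sec:main}

The observations take values in a fixed alphabet of size $b+1\ge2$, so that $b=1$ is the binary case. Let $\Delta$ be the set of distributions on it with positive entries. Under $\P_p$, $p\in\Delta$, the $Y_t$ are i.i.d.\ with law $p$, and these laws form $H_0$. A \emph{profile} of length $r\ge2$ is a vector $q=(q_1,\ldots,q_r)$ of distributions whose \emph{mean} $r^{-1}\sum_iq_i$ lies in $\Delta$. Under $\P_q$ the $Y_t$ are independent, and $Y_t$ has law $q_i$ if $t\equiv i \pmod r$. We write $q\circ\sigma$ for the profile with its phases permuted by $\sigma$, and $\bar\P_q$ for the average of $\P_{q\circ\sigma}$ over all $\sigma$. Tests may be randomised.

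Put $[m]=\{1,\ldots,m\}$. We call $Y_1,\ldots,Y_{rk}$ the first $k$ \emph{cycles}. Let $\Gamma_{r,k}$ be the group of permutations of $[rk]$ which map residue classes modulo $r$ onto residue classes. It acts by $(\gamma Y)_t=Y_{\gamma(t)}$. A statistic is $\Gamma_{r,k}$-invariant precisely if it is a symmetric function of the $r$ histograms obtained by folding. For $p\in\Delta$ and $\rho\in(0,1)$ set
\begin{align}
K_{r,k}(p,\rho)&=\frac1{|\Gamma_{r,k}|}\sum_{\gamma\in\Gamma_{r,k}}\ \prod_{t=1}^{rk}\left(1-\rho+\rho\,\frac{\one\{Y_t=Y_{\gamma(t)}\}}{p(Y_t)}\right),\label{defK}\\
Z(\rho)&=\prod_{d\ge1}(1-\rho^d)^{-\binom{d+b-1}{b-1}}.\nonumber
\end{align}
Choose a level $\alpha\in(0,1)$ and weights $w_r\ge0$ with $\sum_{r\ge2}w_r\le1$. The \emph{default weights} are $w_r=1/(3r\log^2r)$. For each $2\le r\le n/2$ with $w_r>0$ let
\[
k_r=\lfloor n/r\rfloor,\qquad x_r=\log\frac1{\alpha w_r},\qquad \rho_r=\exp\big(-x_r^{-1/(b+1)}\big).
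\]
The test is
\begin{equation}\label{test}
\vp=\max_r\vp_r,\qquad \vp_r=\one\Big\{\inf_{p\in\Delta}K_{r,k_r}(p,\rho_r)\ge Z(\rho_r)e^{x_r}\Big\}.
\end{equation}
It is valid without asymptotics, and with the default weights no fixed periodic alternative escapes it.

\begin{theorem}\label{thmlevel}\mbox{}
\begin{itemize}
\item[(a)] For all $n$ and $p\in\Delta$ we have $\E_p\vp_r\le\alpha w_r$, and hence $\E_p\vp\le\alpha$.
\item[(b)] Fix $\alpha$, the weights and a non-constant profile $q$ of length $r$ with $w_r>0$. Then $\E_q\vp\to1$ as $n\to\infty$.
\end{itemize}
\end{theorem}

To judge the power we first compare with an oracle who knows the period. For a profile $q$ of length $r$ and mean $p$, and for real $m$, define
\[
\beta_q(m,a)=\min\big\{\bar\E_q(1-\psi):\ \psi\text{ a test based on the first }\lfloor m/r\rfloor\text{ cycles},\ \E_p\psi\le a\big\}.
\]

\begin{theorem}\label{thmknown}
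Let $\eps\in(0,1)$. There is an $\eta\in(0,1)$, and for each $\delta>0$ a constant $C$, such that $k_r\ge C$ and $x_r\ge C$ imply
\[
\P_q(\vp_r=0)\le\frac6\eps\,\beta_q\big((1-\eps)n,\ e^{-(1-\eta)x_r}\big)+\delta
\]
for every profile $q$ of length $r$. For profiles whose mean has all entries at least $\kappa>0$, the factor $6/\eps$ can be replaced by $1$, with $\eta$ and $C$ depending on $\kappa$ as well.
\end{theorem}

Note that the oracle is granted a level which exceeds that of $\vp_r$ by the factor $e^{\eta x_r}$. This margin will absorb the dependence between different periods, which is controlled by the following inequality. It holds on any sample space. We write $\|\cdot\|$ for the $L^2$ norm.

\begin{theorem}[Nonlinear large sieve]\label{thmsieve}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ with values in a measurable space, let $m\ge1$ be an integer and $\theta\in(0,1)$, and let $\cS$ be the $\sigma$-field generated by the symmetric functions of $Y_1,\ldots,Y_m$. For each $r$ in a finite set $\cR\subset\{2,3,\ldots\}$ let $k_r\ge\lceil m/r\rceil/\theta$ be an integer and $F_r$ a square integrable $\Gamma_{r,k_r}$-invariant function of $Y_1,\ldots,Y_{rk_r}$. Then the variables $G_r=\E[F_r\mid Y_1,\ldots,Y_m]$ satisfy
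\[
\Big\|\sum_{r\in\cR}\big(G_r-\E[G_r\mid\cS]\big)\Big\|^2\le\frac2{(1-\theta)^2}\sum_{r,s\in\cR}\frac{\gcd(r,s)}{\sqrt{rs}}\,\|F_r\|\,\|F_s\|.
\]
\end{theorem}

\begin{remark}
The arithmetic factor is of the right order. Let $z_t=z(Y_t)$ have mean $0$ and variance $1$, take $k_r$ minimal, and let $F_r$ be the sum of $z_tz_u$ over $t<u\le rk_r$ with $t\equiv u\pmod r$, scaled to norm one. Counting pairs shows that the left-hand side tends to $\theta^2\sum_{r,s}(\gcd(r,s)-1)/\sqrt{rs}$ as $m\to\infty$. So for every set of even periods the bound is sharp up to a factor depending only on $\theta$.
\end{remark}

We now let the period be unknown. From here on everything except the alphabet may depend on $n$. We assume the following.
\begin{itemize}
\item[(A)] $\pi$ is a distribution with support $\cR\subset\{2,3,\ldots\}$ such that $\pi^*=\max_r\pi_r\to0$ and $\max\cR=o(n)$. For each $r\in\cR$ a profile $q^r$ of length $r$ is given, and all these profiles have the same mean $p$.
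\end{itemize}
The benchmark is
\[
\cE(m)=\min_\psi\Big\{\E_p\psi+\sum_{r\in\cR}\pi_r\,\bar\E_{q^r}(1-\psi)\Big\},
\]
where $\psi$ runs through all tests based on $Y_1,\ldots,Y_{\lfloor m\rfloor}$. These tests may depend on $p$, on $\pi$ and on all profiles, and they need not involve any folding.

\begin{theorem}\label{thmlower}
Under {\rm(A)} we have, for all fixed $\eps,\eta\in(0,1)$,
\[
\cE\big((1-\eps)n\big)\ge\sum_{r\in\cR}\pi_r\,\beta_{q^r}\big(n,\pi_r^{1-\eta}\big)-o(1).
\]
\end{theorem}

In the other direction, a Bonferroni combination of the oracle tests gives $\cE(n)\le\sum_r\pi_r\beta_{q^r}(n,\pi_r^{1+\eta})+o(1)$. Thus, up to the margins $\eps$ and $\eta$, searching among any $N\to\infty$ equally likely periods of size $o(n)$ is exactly as hard as testing a known period at level $1/N$. This is true even if the candidates are the divisors of one integer. Together, Theorems~\ref{thmknown} and~\ref{thmlower} give our main result.

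\begin{theorem}\label{thmmain}
Assume {\rm(A)}, and let the level and the weights be matched to $\pi$ in the sense that
\begin{equation}\label{match}
\log\frac1{\alpha w_r}\le(1+o(1))\log\frac1{\pi_r}\qquad\text{uniformly in }r\in\cR .
\end{equation}
Then, for every fixed $\eps\in(0,1)$,
\[
\sum_{r\in\cR}\pi_r\max_\sigma\P_{q^r\circ\sigma}(\vp=0)\le\frac{12}\eps\,\cE\big((1-\eps)n\big)+o(1).
\]
If the entries of $p$ are bounded away from zero, the factor $12/\eps$ can be replaced by $1$.
\end{theorem}

As the profiles are arbitrary, the $o(1)$ term is uniform in them. Condition \eqref{match} holds for $w=\pi$ if $\alpha$ is fixed or tends to zero slowly enough. In the latter case both errors of $\vp$ vanish whenever those of some test with $(1-\eps)n$ observations do, which is what we mean by asymptotic efficiency. For such levels the default weights satisfy \eqref{match} for the uniform priors on $\{2,\ldots,R\}$, on $(R,2R]$ and on the primes up to $R$, for any $R\to\infty$.

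These results reduce the location of a detection threshold to a likelihood calculation at a single period. We give two examples.

\begin{corollary}\label{corex}
Consider binary data, and identify distributions with success probabilities. Let $R\to\infty$ with $R=o(n)$, let $\pi$ be uniform on the integers in $[R,R+R/\log R]$, and let the profiles have mean $p$. Suppose that one of the following holds with $c\in(0,\infty)$.
\begin{itemize}
\item[(a)] (Rare events.) The ratios $q^r_i/p$ are uniformly bounded, $r^{-1}\sum_i(q_i^r/p-1)^2\to v>0$ uniformly in $r$, and with $\Phi(v)=(1+v)\log(1+v)-v$,
\[
\frac{(np)^2\,\Phi(v)}{2R\log R}\to c .
\]
\item[(b)] (Short pulses.) $p$ and $J\ge1$ are fixed, $J$ phases have success probability $p+\zeta$ with $\zeta\to0$, the others have $p-J\zeta/(r-J)$, and
\[
\frac{J}{J+1}\cdot\frac{n\zeta^2}{2p(1-p)R\log R}\to c .
\]
\end{itemize}
If $c>1$, the power of $\vp$, with fixed level and default weights, tends to one uniformly in $r\in\cR$. If $c<1$, then $\cE(n)\to1$.
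\end{corollary}

In case (a), with $\nu=np$ expected events, the threshold $c=1$ corresponds to periods $R\sim\Phi(v)\nu^2/(4\log\nu)$. Periods almost as long as the square of the number of events can thus be detected, provided that they are $o(n)$.

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] The competitor is not told the order of the phases. This is how we express that the shape is unspecified. If the profile is known to be smooth, a spectral test can do much better. Sharing the level equally between $\vp$ and such a test does not affect \eqref{match}.
\item[(b)] For rare symbols the factor $1$ in Theorem~\ref{thmmain} can fail, for an arithmetic reason. Take binary data with $np=2$, $\alpha=0.05$, $R=\lfloor n^{1/4}\rfloor$ and $w=\pi$ uniform on $(R,2R]$, and let all events fall into one phase. Every $\Gamma_{r,k_r}$-orbit with at most two events has null probability at least $(e^{-2}+o(1))/R>\alpha w_r$. By Theorem~\ref{thmlevel}(a), $\vp$ needs three events to reject, so its type II error is at least $5e^{-2}-o(1)$. But the proportion of integers up to $n$ with a divisor in $(R,2R]$ tends to zero; see \cite{ford}. A competitor may therefore reject as soon as the distance between two events has such a divisor. For small $\eps$ its total error is close to $3e^{-2}$.
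\end{itemize}
\end{remark}

\section{Finite sample properties}\label{sec:fin}

The critical value in \eqref{test} comes from Markov's inequality, so the test is conservative. We have not studied its power at moderate sample sizes by simulation. Two further properties hold for every $n$.

\subsection{Evaluation of the statistic}

Let $M_{ij}$ be the average, over the $k!$ bijections $\gamma$ from class $i$ to class $j$, of the product of those factors in \eqref{defK} which belong to class $i$. Then $K_{r,k}(p,\rho)=\operatorname{per}(M)/r!$. For binary data with $N_i$ events in class $i$,
\[
M_{ij}=\sum_u\frac{\binom{N_i}{u}\binom{k-N_i}{N_j-u}}{\binom k{N_j}}\Big(1-\rho+\frac\rho p\Big)^{u}(1-\rho)^{N_i+N_j-2u}\Big(1-\rho+\frac\rho{1-p}\Big)^{k-N_i-N_j+u}.
\]
The entries are non-negative. For given $p$ and $\rho$ the statistic can hence be approximated to any fixed relative accuracy in randomised polynomial time \citep{jsv}.

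\subsection{Serial dependence}

For binary data the level can be kept without independence. Let the null hypothesis be any family of laws $\P$ under which $p_t=\P(Y_t=1\mid Y_1,\ldots,Y_{t-1})\in(0,1)$, for instance stationary Markov chains of a given order with positive transition probabilities. Put $z_t=(Y_t-p_t)/\sqrt{p_t(1-p_t)}$, replace the $t$th factor in \eqref{defK} by $1+\rho z_tz_{\gamma(t)}$, and take the infimum in \eqref{test} over the family. For the i.i.d.\ family nothing changes. Conditioning successively on the past shows that the products $\prod_{t\in T}z_t$ are orthonormal under $\P$. This is the only distributional fact used in the proof of Theorem~\ref{thmlevel}(a), which therefore remains true. We make no claim of efficiency in this setting.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem \ref{thmlevel}}

Fix $r$, $k$ and $p\in\Delta$, and choose an orthonormal basis $\xi_0=1,\xi_1,\ldots,\xi_b$ of $L^2(p)$. For $j\in\{0,\ldots,b\}^{rk}$ put $\xi_j(Y)=\prod_t\xi_{j_t}(Y_t)$, and let $|j|$ be the number of non-zero entries of $j$. These products form an orthonormal basis under $\P_p$, and $\Gamma_{r,k}$ permutes them. For an orbit $O$ of indices let $d(O)$ be the common value of $|j|$, and put $U_O=|O|^{-1/2}\sum_{j\in O}\xi_j(Y)$. The $U_O$ form an orthonormal basis of the invariant functions.

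For a function $f$ of at most the first $k$ cycles let $A_kf$ be the average of $f(\gamma Y)$ over $\gamma\in\Gamma_{r,k}$. This does not depend on $p$. A uniform $\gamma$ permutes the phases uniformly, so
\begin{equation}\label{avg}
\E_qA_kf=\bar\E_qf .
\end{equation}

\begin{lemma}\label{lemK}\mbox{}
\begin{itemize}
\item[(a)] We have $K_{r,k}(p,\rho)=\sum_O\rho^{d(O)}U_O^2$. In particular, $K_{r,k}$ is non-decreasing in $\rho$, and $\E_pK_{r,k}(p,\rho)\le Z(\rho)$.
\item[(b)] For $u>0$ we have $\log Z(e^{-u})\le2(1+1/u)^b$.
\item[(c)] Let $\theta\in(0,1)$, and let $f$ depend on the first $h\le\theta k$ cycles only. Then $A_kf=\sum_Oc_OU_O$ with $\sum_O\theta^{-d(O)}c_O^2\le\E_pf^2$, and
\begin{equation}\label{repro}
(A_kf)^2\le K_{r,k}(p,\theta)\,\E_pf^2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\sum_{i=0}^b\xi_i(y)\xi_i(y')=\one\{y=y'\}/p(y)$, the product in \eqref{defK} equals $\sum_j\rho^{|j|}\xi_j(Y)\xi_j(\gamma Y)$. For $j\in O$ the average of $\xi_j(\gamma Y)$ is $|O|^{-1/2}U_O$, which gives the identity. For each residue class record the vector which counts the entries $1,\ldots,b$ of $j$ in that class. The orbit of $j$ is determined by the multiset of the non-zero vectors, and there are $\binom{d+b-1}{b-1}$ possible vectors with sum $d$. Hence $\sum_O\rho^{d(O)}\le Z(\rho)$.

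(b) Expanding the logarithms and using $(1-e^{-v})^{-1}\le1+1/v$ and convexity,
\[
\log Z(e^{-u})=\sum_{i\ge1}\frac{(1-e^{-iu})^{-b}-1}{i}\le\sum_{i\ge1}\frac{(1+1/(iu))^b-1}i\le\sum_{i\ge1}\frac{(1+1/u)^b-1}{i^2}.
\]

(c) Suppose that an index in $O$ has $d_i$ non-zero entries in class $i$. The fraction of indices in $O$ which are supported in $[rh]$ is $\prod_i\binom h{d_i}/\binom k{d_i}\le\theta^{d(O)}$. Only these indices can have $\langle f,\xi_j\rangle\ne0$. As $c_O=\langle f,U_O\rangle$, the Cauchy--Schwarz inequality gives $c_O^2\le\theta^{d(O)}\sum_{j\in O}\langle f,\xi_j\rangle^2$. This proves the first claim, and \eqref{repro} follows from (a) by Cauchy--Schwarz again.
\end{proof}

Part (a) of the theorem follows from Lemma~\ref{lemK}(a) and Markov's inequality. For part (b) choose a symbol $y$ and phases $i,i'$ with $q_i(y)-q_{i'}(y)=2\tau>0$. Let $B$ be the event that, within the first $\lfloor\rho_rk_r\rfloor$ cycles, the relative frequencies of $y$ in some two classes differ by more than $\tau$. Chebyshev's inequality gives $\sup_p\P_p(B)\to0$ and $\bar\P_q(B)\to1$. By \eqref{avg}, $A_{k_r}\one_B\to1$ in $\P_q$-probability. So \eqref{repro} shows that $\inf_pK_{r,k_r}(p,\rho_r)\to\infty$ in $\P_q$-probability. \qed

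\subsection{Proof of Theorem \ref{thmknown}}

We use two known inequalities for functions of independent variables.
\begin{itemize}
\item[(F)] If $f_1,\ldots,f_N\ge0$ and each variable enters at most $D\ge1$ of them, then $\E\prod_if_i\le\prod_i(\E f_i^D)^{1/D}$ \citep{finner}.
\item[(H)] Let all entries of $p$ be at least $\kappa$, and let the operator $T_\rho$ multiply $\xi_j$ by $\rho^{|j|}$. If $s>1$ and $0\le\rho\le(2s-1)^{-1/2}\kappa^{1/2-1/(2s)}$, then $\E_p|T_\rho f|^{2s}\le(\E_pf^2)^s$ \citep[General Hypercontractivity Theorem, Chapter 10]{odonnell}.
\end{itemize}
Let $p$ be the mean of $q$ and $\delta\in(0,1)$. Put $\theta=1-\eps/3$, $k=k_r$, $\ell=\lfloor\theta k\rfloor$ and $h=\lfloor(1-\eps)n/r\rfloor$. Since $\theta^2>1-\eps$, we have $1\le h\le\theta\ell$ if $C$ is large. Let $a=e^{-(1-\eta)x_r}$, with $\eta$ to be chosen, and let $\psi$ attain $\beta=\beta_q((1-\eps)n,a)$. Then $g=A_\ell\psi$ takes values in $[0,1]$, and $\E_q(1-g)=\beta$ by \eqref{avg}.

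\emph{Step 1: a longer sample improves the exponent of the level.} We construct a $\Gamma_{r,\ell}$-invariant event $B_0$ with
\begin{equation}\label{boost}
\P_p(B_0)\le C_1a^s,\qquad\P_q(B_0^c)\le c_1\beta+\delta .
\end{equation}
Here $c_1=6/\eps$ for the first assertion and $c_1=1$ for the second. The exponent $s>1$ depends only on $\eps$ (and $\kappa$), while $C_1$ may also depend on $\delta$.

Each $Y_t$ enters $\psi(\gamma Y)$ for at most a fraction $h/\ell\le\theta$ of all $\gamma\in\Gamma_{r,\ell}$. Applying (F) to the functions $a^{-\psi(\gamma Y)/(\theta|\Gamma_{r,\ell}|)}$ and using $a^{-\psi}\le1+\psi/a$, we get
\[
\E_pa^{-g/\theta}\le\big(\E_pa^{-\psi}\big)^{1/\theta}\le2^{1/\theta}\le3 .
\]
Take $B_0=\{g\ge\sqrt\theta\}$ and $s=\theta^{-1/2}$. Markov's inequality gives $\P_p(B_0)\le3a^s$ and $\P_q(B_0^c)\le\beta/(1-\sqrt\theta)\le6\beta/\eps$.

For the second assertion, Lemma~\ref{lemK}(c) shows that $g=T_{\sqrt\theta}f$ for some $f$ with $\E_pf^2\le\E_p\psi^2\le a$. If $s>1$ is close enough to $1$, (H) gives $\E_pg^{2s}\le a^s$. Take $B_0=\{g\ge\delta\}$. Then $\P_p(B_0)\le\delta^{-2s}a^s$, and $1-\beta=\E_qg\le\delta+\P_q(B_0)$. So \eqref{boost} holds in both cases.

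\emph{Step 2: the composite null hypothesis.} Let $\hat p$ be the empirical distribution of $Y_1,\ldots,Y_{r\ell}$, and put $X=r\ell\sum_y(\hat p(y)-p(y))^2/p(y)$. Under $\P_q$ the variable $\hat p(y)$ has mean $p(y)$ and variance at most $p(y)(1-p(y))/(r\ell)$, so $\E_qX\le b$. For any $p'\in\Delta$ the likelihood ratio of $\P_{p'}$ to $\P_p$ on these observations is at most $\exp(r\ell\KL(\hat p\,\|\,p))\le e^X$. Hence the invariant event $B=B_0\cap\{X\le b/\delta\}$ satisfies
\[
\sup_{p'\in\Delta}\P_{p'}(B)\le C_1e^{b/\delta}a^s,\qquad\bar\P_q(B^c)=\P_q(B^c)\le c_1\beta+2\delta .
\]

\emph{Step 3: conclusion.} By \eqref{avg}, the event $\{A_k\one_B\ge\delta\}$ has $\P_q$-probability at least $1-c_1\beta-3\delta$. If $x_r$ is large, then $\rho_r\ge\theta$. On this event \eqref{repro}, applied to every $p'$, therefore yields
\[
\inf_{p'\in\Delta}K_{r,k}(p',\rho_r)\ge\delta^2C_1^{-1}e^{-b/\delta}\,e^{s(1-\eta)x_r}.
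\]
Choose $\eta$ with $s(1-\eta)>1$. By Lemma~\ref{lemK}(b), $\log Z(\rho_r)=O(x_r^{b/(b+1)})$. So the right-hand side exceeds $Z(\rho_r)e^{x_r}$ for large $x_r$, and then $\vp_r=1$. It remains to replace $\delta$ by $\delta/3$. \qed

\subsection{Proof of Theorem \ref{thmsieve}}

Write $F_r=\sum_{T\subset[rk_r]}F_{r,T}$ for the Hoeffding decomposition. The term $F_{r,T}$ belongs to the space $V_T$ of square integrable functions of $Y_T=(Y_t)_{t\in T}$ which integrate to zero in each variable. The spaces $V_T$ are mutually orthogonal, and $G_r=\sum_{T\subset[m]}F_{r,T}$. By uniqueness of the decomposition, invariance gives $F_{r,\gamma(T)}(Y)=F_{r,T}(\gamma Y)$. In particular $\|F_{r,T}\|$ is constant on orbits.

Call a finite set $T$ \emph{$r$-active} if $|T|^2>r$ or if two of its elements are congruent modulo $r$. Let $d^2\le r$. Any bijection between two $d$-subsets of $[rk_r]$ which are not $r$-active extends to an element of $\Gamma_{r,k_r}$. Hence there is a symmetric kernel $f_{r,d}$ with $F_{r,T}=f_{r,d}(Y_T)$ for all these sets. For $d^2>r$ put $f_{r,d}=0$. Now define
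\[
H_{r,T}=F_{r,T}-f_{r,|T|}(Y_T)\in V_T,\qquad H_r=\sum_{T\subset[m]}H_{r,T}.
\]
Then $H_{r,T}=0$ unless $T$ is $r$-active, and $\|H_{r,T}\|$ is constant on orbits. Moreover, $G_r-H_r$ is $\cS$-measurable, so the left-hand side in the theorem is at most $\|\sum_rH_r\|^2$. We will show that
\begin{equation}\label{key}
\sum_{T\subset[m],\ T\ s\text{-active}}\|H_{r,T}\|^2\le\frac2{(1-\theta)^2}\,\frac{\gcd(r,s)}s\,\|F_r\|^2\qquad(r,s\in\cR).
\end{equation}
Only sets which are both $r$-active and $s$-active contribute to $\langle H_r,H_s\rangle=\sum_{T\subset[m]}\langle H_{r,T},H_{s,T}\rangle$. The theorem thus follows from the Cauchy--Schwarz inequality, on using \eqref{key} once as stated and once with $r$ and $s$ exchanged.

To prove \eqref{key}, put $h=\lceil m/r\rceil$ and $g=\gcd(r,s)$, and enlarge the range of summation to the $s$-active sets $T\subset[rh]$. Every element of $\Gamma_{r,h}$ extends to one of $\Gamma_{r,k_r}$, so $\|H_{r,T}\|$ is constant on $\Gamma_{r,h}$-orbits. Fix a size $d$.

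\emph{Step 1: in each $\Gamma_{r,h}$-orbit of $d$-sets, the fraction of $s$-active sets is at most $d^2g/s$.} This is trivial if $d^2>s$. Otherwise let $\gamma$ be uniform on $\Gamma_{r,h}$, take $t\ne u$ in $[rh]$, and condition on $\gamma(t)$. If $t\equiv u\pmod r$, then $\gamma(u)$ is uniform on the other $h-1$ points $\gamma(t)+jr$ of its class. Such a point is congruent to $\gamma(t)$ modulo $s$ only if $s/g$ divides $j$, and this holds for at most $(h-1)g/s$ of them. If $t\not\equiv u\pmod r$, then $\gamma(u)$ is uniform on $(r-1)h\ge rh/2$ points, of which at most $(rh-1)/s$ are congruent to $\gamma(t)$ modulo $s$. In both cases the probability of a congruence is at most $2g/s$. A union bound over the $\binom d2$ pairs proves the claim.

\emph{Step 2: subtracting the kernel costs at most a factor two.} We claim that
\[
\sum_{T\subset[rh],\,|T|=d}\|H_{r,T}\|^2\le2\sum_{T\subset[rh],\,|T|=d}\|F_{r,T}\|^2 .
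\]
This is trivial if $d^2>r$. Otherwise the fraction of $r$-active sets among all $d$-subsets of $[rh]$ is at most $\binom d2/r\le1/2$. For an $r$-active set we use $\|H_{r,T}\|^2\le2\|F_{r,T}\|^2+2\|f_{r,d}\|^2$. The remaining sets are at least as numerous, and each of them has $H_{r,T}=0$ and $\|F_{r,T}\|=\|f_{r,d}\|$. Summation gives the claim.

\emph{Step 3: large sets are damped.} As in the proof of Lemma~\ref{lemK}(c), at most a fraction $(h/k_r)^d\le\theta^d$ of each $\Gamma_{r,k_r}$-orbit of $d$-sets lies in $[rh]$. Therefore
\[
\sum_{T\subset[rh],\,|T|=d}\|F_{r,T}\|^2\le\theta^d\sum_{T\subset[rk_r],\,|T|=d}\|F_{r,T}\|^2 .
\]

Combining the three steps and summing over $d$ bounds the left-hand side of \eqref{key} by $2(g/s)\|F_r\|^2\sup_dd^2\theta^d$. Finally, $d^2\theta^d\le d^2e^{-d(1-\theta)}\le(1-\theta)^{-2}$. \qed

\subsection{Proof of Theorem \ref{thmlower}}

Theorem~\ref{thmsieve} leaves out the information in the overall symbol counts, and we deal with that first. Let $\mu_1,\ldots,\mu_N$ be distributions on a finite set, with average $\bar\mu$ and \emph{heterogeneity} $I=N^{-1}\sum_i\chi^2(\mu_i\,\|\,\bar\mu)$. Let $Q$ be the average of $\mu_{\sigma(1)}\otimes\cdots\otimes\mu_{\sigma(N)}$ over all permutations $\sigma$. Corollary 1.4 of \cite{hnw} bounds a difference of mutual informations, which equals $\KL(Q\,\|\,\bar\mu^{\otimes N})$, by $10\sum_{j\ge2}I^j$. With Pinsker's inequality,
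\begin{equation}\label{hnw}
\TV(Q,\bar\mu^{\otimes N})\le4I\qquad\text{if }I\le1/2 .
\end{equation}

\begin{lemma}\label{lemdich}
Let $q$ be a profile of length $r$ with mean $p$ and heterogeneity $I$.
\begin{itemize}
\item[(a)] Let $m\ge r$, and let $Q$ be the law under $\bar\P_q$ of $Y_1,\ldots,Y_m$ after a uniform random shuffle. If $I\le1/8$, then $\TV(Q,p^{\otimes m})\le7\sqrt I$.
\item[(b)] For each $\delta>0$ there is a $C_\delta$ with the following property. If $I>\delta$ and $k=\lfloor n/r\rfloor\ge C_\delta$, then some event $B$ depending on the first $k$ cycles satisfies $\P_p(B)\le n^{-2}$ and $\bar\P_q(B^c)\le C_\delta/k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix the order $\sigma$ of the phases, and let $\tilde p$ be the average of the laws of $Y_1,\ldots,Y_m$. Each phase accounts for a fraction between $1/(2r)$ and $2/r$ of these observations. So $\tilde p\ge p/2$. As a variance is at most the mean square deviation from any other point, the $m$ laws have heterogeneity at most $4I$. By \eqref{hnw}, the shuffled sample is within $16I$ of $\tilde p^{\otimes m}$ in total variation.

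For uniform $\sigma$, the vector $m(\tilde p-p)$ is a sum of fewer than $r$ draws without replacement from the centred vectors $q_i-p$. Hence $\E[m\chi^2(\tilde p\,\|\,p)]\le rI/m\le I$, and Pinsker's inequality gives $\E\TV(\tilde p^{\otimes m},p^{\otimes m})\le\sqrt I$. Finally, $16I+\sqrt I\le7\sqrt I$.

(b) Put $\tau=\delta/(4(b+1))$. Some symbol $y$ has $\sum_i(q_i(y)-p(y))^2>4\tau rp(y)$. Passing to the indicator of $y$ or of its complement, we obtain binary data with success probabilities $u_i$, whose mean $u$ satisfies $0<u\le1/2$ and $\sum_i(u_i-u)^2>4\tau ru$. Since $\sum_i|u_i-u|\le2ru$, the number $J$ of phases with $|u_i-u|\ge\tau$ exceeds $2\tau ru$.

Mark a class if its relative frequency of successes differs from $u$ by at least $\tau/2$. Let $B$ be the event that at least $j=\lceil J/2\rceil$ classes are marked, and note that $j\ge\max\{1,\tau ru\}$. Under any order of the phases, each of the $J$ deviating classes is unmarked with probability at most $1/(k\tau^2)$. By Markov's inequality, $\bar\P_q(B^c)\le2/(k\tau^2)$.

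There is a $c=c(\tau)>0$ such that the Bernoulli divergence satisfies $\KL(v\,\|\,u)\ge c\log(1/u)$ whenever $|v-u|\ge\tau/2$. Indeed, it is always at least $\tau^2/2$, and for $u<\tau/2$ it is at least $(\tau/2)\log(1/u)-\log2$. By Chernoff's bound, a class is marked under $\P_p$ with probability at most $2u^{ck}$. For large $k$ it follows that
\[
\P_p(B)\le\binom rj(2u^{ck})^j\le\big(2e\,u^{ck-1}/\tau\big)^j\le u^{ckj/2}.
\]
If $u\le n^{-1/2}$, this is at most $n^{-ck/4}$. Otherwise $kj\ge\tau rku\ge\tau\sqrt n/2$, and it is at most $2^{-c\tau\sqrt n/4}$. Both bounds are below $n^{-2}$ once $k$, and with it $n$, is large.
\end{proof}

We turn to the theorem, in which $n$ need not be an integer. Unless indicated otherwise, expectations and norms refer to $\P_p$. Let $m=\lfloor(1-\eps)n\rfloor$ and $k_r=\lfloor n/r\rfloor$. Let $L_r$ be the likelihood ratio of $\bar\P_{q^r}$ to $\P_p$ on the first $k_r$ cycles, and put
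\[
F_r=L_r\one\{L_r\le\pi_r^{\eta-1}\}.
\]
This function is $\Gamma_{r,k_r}$-invariant, and $\|F_r\|^2\le\pi_r^{\eta-1}$. The test $\one\{L_r>\pi_r^{\eta-1}\}$ has level $\pi_r^{1-\eta}$ and type II error $\E F_r$, so
\begin{equation}\label{mass}
\E F_r\ge\beta_{q^r}(n,\pi_r^{1-\eta}).
\end{equation}
As $\max\cR=o(n)$, Theorem~\ref{thmsieve} eventually applies with $\theta=1-\eps/2$. Let $G_r$ be as defined there, and put $S_r=\E[G_r\mid\cS]$.

By Th\'eor\`eme 1.1 of \cite{bt}, the sum of $\gcd(r,s)/\sqrt{rs}$ over all pairs from any set of $N$ positive integers is at most
\[
N\exp\Big((2\sqrt2+o(1))\sqrt{\log N\,\log\log\log N/\log\log N}\Big)=O(N^{1+\eta/2}).
\]
The block $\cR_j=\{r:2^{-j-1}<\pi_r\le2^{-j}\}$ has at most $2^{j+1}$ elements, and $\pi_r\|F_r\|\le2^{-j(1+\eta)/2}$ on it. Theorem~\ref{thmsieve} therefore gives
\[
\Big\|\sum_{r\in\cR_j}\pi_r(G_r-S_r)\Big\|^2=O\big(2^{-j(1+\eta)}\,2^{j(1+\eta/2)}\big)=O(2^{-j\eta/2}),
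\]
with constants depending only on $\eps$ and $\eta$. Summing the norms over the non-empty blocks, we obtain
\begin{equation}\label{cover}
\Big\|\sum_{r\in\cR}\pi_r(G_r-S_r)\Big\|=O\big((\pi^*)^{\eta/4}\big)\to0 .
\end{equation}
Let $\psi$ be any test based on $Y_1,\ldots,Y_m$. Since $F_r\le L_r$, we have $\bar\E_{q^r}(1-\psi)\ge\E[(1-\psi)G_r]$. By \eqref{cover} and $\psi+(1-\psi)S_r\ge\min\{1,S_r\}$,
\[
\cE(m)\ge\sum_r\pi_r\E\min\{1,S_r\}-o(1)=\sum_r\pi_r\E F_r-\sum_r\pi_r\E(S_r-1)_+-o(1).
\]
In view of \eqref{mass}, it remains to show that the last sum tends to zero.

Fix $\delta\in(0,1/8)$. Note that $S_r\le\E[L_r\mid\cS]$, which is the density of the shuffled sample. If $q^r$ has heterogeneity at most $\delta$, Lemma~\ref{lemdich}(a) thus gives $\E(S_r-1)_+\le7\sqrt\delta$. Otherwise, splitting along the event $B$ of Lemma~\ref{lemdich}(b),
\[
\E(S_r-1)_+\le\E F_r\le C_\delta/k_r+\pi_r^{-1}n^{-2}.
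\]
So the sum is eventually at most $7\sqrt\delta+C_\delta/\min_rk_r+1/n$. Let $n\to\infty$ and then $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{thmmain}}

Fix $\delta>0$, and take $\eta$ and $C$ from Theorem~\ref{thmknown} with $\eps/2$ in place of $\eps$. Put $n'=(1-\eps/2)n$. At most $e^C$ periods have $x_r<C$, so their total prior mass is at most $e^C\pi^*\to0$. For large $n$ all $r\in\cR$ satisfy $k_r\ge C$ and, by \eqref{match}, $e^{-(1-\eta)x_r}\ge\pi_r^{1-\eta/2}$. Now $\vp\ge\vp_r$, the law of $\vp_r$ does not depend on the order of the phases, and $\beta_q$ is non-increasing in the level. Hence
\[
\sum_r\pi_r\max_\sigma\P_{q^r\circ\sigma}(\vp=0)\le\frac{12}\eps\sum_r\pi_r\,\beta_{q^r}\big(n',\pi_r^{1-\eta/2}\big)+\delta+o(1).
\]
By Theorem~\ref{thmlower}, applied with $n'$, $\eps/2$ and $\eta/2$, the sum on the right is at most $\cE((1-\eps/2)^2n)+o(1)\le\cE((1-\eps)n)+o(1)$. As $\delta$ was arbitrary, the first assertion follows. The second is obtained in the same way from the second assertion of Theorem~\ref{thmknown}. \qed

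\subsection{Proof of Corollary \ref{corex}}

Fix $t>0$, take any sequence $r\in\cR$, and consider the first $k=\lfloor tn/r\rfloor$ cycles. Note that $r\sim R$ and $k\to\infty$. In each case we construct a law $\P'$ on these cycles with $\TV(\P',\bar\P_{q^r})\to0$, whose likelihood ratio $L'$ to $\P_p$ satisfies
\begin{equation}\label{lln}
\frac{\log L'}{\log R}\to D(t)\quad\text{in }\P'\text{-probability}.
\end{equation}
Here $D(t)=ct^2$ in case (a), and $D(t)=(ct(J+1)-J)_+$ in case (b).

This suffices. The test $\one\{L'\ge R^x\}$ shows that $\beta_{q^r}(tn,R^{-x})\to0$ for $0<x<D(t)$. The bound $\E'\psi\le\P'(L'>R^{x'})+R^{x'}\E_p\psi$, with $D(t)<x'<x$, shows that $\beta_{q^r}(tn,R^{-x})\to1$ for $x>D(t)$. Both $x_r$ and $\log(1/\pi_r)$ are asymptotic to $\log R$. If $c>1$, choose $t=1-\eps$ with $D(t)>1$ and apply Theorem~\ref{thmknown}. If $c<1$, choose $t>1$ and $\eta$ with $D(t)<1-\eta$, and apply Theorem~\ref{thmlower} with sample size $tn$ and $\eps=1-1/t$.

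In case (a) we have $\lambda=kp\to0$. Put $u_i=q_i^r/p$. For a class with $j$ events, the likelihood ratio of phase $i$ is
\[
\ell_i(j)=u_i^j\Big(1-\frac{p(u_i-1)}{1-p}\Big)^{k-j}=u_i^j\,(1+O(\lambda)).
\]
The $u_i$ are bounded and have mean one. So, for some constant $C$, the average $\ell=r^{-1}\sum_i\ell_i$ satisfies
\[
\ell(0)=1+O(\lambda^2),\quad\ell(1)=1+O(\lambda),\quad\ell(2)\to1+v,\quad\tfrac12\le\ell(j)\le2C^j .
\]
Under $\P_p$ a class has $j$ events with probability at most $\lambda^j/j!$, and two events with probability $(1+o(1))\lambda^2/2$. The laws of the $r$ classes thus have heterogeneity $O(\lambda)$. By \eqref{hnw} we may take for $\P'$ the law under which the classes are i.i.d.\ with likelihood ratio $\ell$. Then $\log L'$ is a sum of $r$ i.i.d.\ terms. Using $0\le\Phi(x)\le x^2$ and $x\log^2x\le(x-1)^2$, each term has mean
\[
\E_p\Phi(\ell-1)=(1+o(1))\lambda^2\Phi(v)/2
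\]
and second moment at most $\E_p(\ell-1)^2=O(\lambda^2)$. Since $r\lambda^2\Phi(v)/2\sim ct^2\log R$, Chebyshev's inequality gives \eqref{lln}.

In case (b) let $\P'$ give success probability $p+\zeta$ to $J$ uniformly chosen classes and $p$ to all others. Given the chosen classes, the Kullback--Leibler divergence from the true law is $O(n\zeta^2/R^2)=O(\log R/R)$. Hence $\TV(\P',\bar\P_{q^r})\to0$. Let $W_i$ be the likelihood ratio of $p+\zeta$ to $p$ in class $i$. Then
\[
L'=\binom rJ^{-1}\sum_{|A|=J}\ \prod_{i\in A}W_i\le\binom rJ^{-1}\Big(\sum_iW_i\Big)^J .
\]
For a chosen class, $\log W_i$ has mean $(ct(1+1/J)+o(1))\log R$ and variance $O(\log R)$. The sum of the other $W_i$ has mean at most $r$. This gives the upper bound in \eqref{lln}. If $D(t)>0$, the lower bound follows by keeping only the term in which $A$ is the chosen set. If $D(t)=0$, it follows from $\P'(L'\le R^{-x})\le R^{-x}$ for all $x>0$. \qed

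\end{document}
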